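# Separating Explicit–Implicit Pairs from Normalized Generative Models via Unsatisfiable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can supply both samples and likelihoods in two ways. It can be normalized by construction, like a flow or an autoregressive model. Or it can consist of a separate generator and energy function that are trained to agree, as in Stein bridging. We prove that the second design is strictly more expressive, assuming the standard SXDH assumption on bilinear groups and $\mathsf{coNP}\not\subseteq\mathsf{MA}$. We construct distributions on $N$ bits, of entropy at most $N^{\varepsilon}$, with an exact generator and an exact density of polynomial size. Every polynomial-size model that is normalized by construction needs $(1-o(1))N$ bits to describe them, which is asymptotically no better than the uniform distribution. The complexity assumption is necessary for this conclusion. As a consequence, a source with an efficient sampler and an efficient membership test can be incompressible. This separates Yao entropy from HILL entropy without the oracle or shared random string used in earlier work.

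## 1 Introduction

An explicit generative model evaluates a density, and an implicit one turns noise into samples. Normalizing flows and autoregressive models do both with one network, by restricting its architecture so that every parameter value defines a normalized density. Variational autoencoders and diffusion models guarantee a valid likelihood bound in the same way. Wu, Gao and Zha [1] take another route. They keep an unconstrained generator and an unconstrained energy, and tie them together with a Stein discrepancy. They name freedom from invertibility as an advantage of this design over flows.

Does that freedom enlarge the class of distributions that can be modeled? If every distribution with a small generator and a small energy also had a small flow, the pair would be only a convenience.

The question is an old one in complexity theory, where it is phrased as the compression of a source that has both a sampler and a membership test [2, 3, 4]. The usual way to prove incompressibility is to show that the source looks like one of much higher entropy. An efficient density makes this impossible, because it tells the two apart. A separation therefore requires Yao's entropy, defined by compression [5], to differ from HILL entropy, defined by indistinguishability [6, 7]. To our knowledge, such a gap was known only relative to an oracle [4] or a shared random string [8].

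We attach a generator and an energy to every Boolean circuit $\psi$. If $\psi$ is unsatisfiable, the two agree exactly. If $\psi$ is satisfiable, the samples look as if they had nearly full entropy, so no normalized model fits them. A normalized model that does fit is therefore a short proof that $\psi$ is unsatisfiable, and such proofs cannot always exist. Treating an adversary as a refutation follows an idea from cryptographic proof systems [9, 10]. Appendix A reviews related work. The contributions are the following.

i) We separate explicit–implicit pairs from all normalized architectures at once, with an asymptotically maximal likelihood gap. The competing model may depend arbitrarily on the target distribution.

ii) We show that, under SXDH, this separation holds if and only if $\mathsf{coNP}\not\subseteq\mathsf{MA}$.

iii) We deduce the separation of Yao and HILL entropy. We also obtain continuous targets on which the Stein bridging objective vanishes while every tractable flow has total variation error tending to one.

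## 2 Background

Logarithms are in base two, except in the definition of an energy. A quantity is *negligible* if it decays faster than every inverse polynomial.

**Stein Bridging.** Let $\mathbb P_G$ be the law of a generator and let $\mathbb P_E\propto e^{-E}$. The objective of [1] is

$$\mathcal W(\mathbb P_{\rm real},\mathbb P_G)+\lambda_1\mathcal S(\mathbb P_{\rm real},\mathbb P_E)+\lambda_2\mathcal S(\mathbb P_G,\mathbb P_E),\tag{1}$$

where $\mathcal W$ is the Wasserstein distance and $\mathcal S$ is a Stein discrepancy with $C^1$ critics.

**Normalized Architectures.** A *normalized architecture* is a randomized polynomial-time algorithm. It takes a parameter string $w$ and a point $\mathbf x\in\{0,1\}^N$, and reports a rational number $L_w(\mathbf x)\ge0$ such that

$$\sum_{\mathbf x\in\{0,1\}^N}\mathbb E\,L_w(\mathbf x)\le1\qquad\text{for every }w\text{ and }N.$$

The string $w$ may describe arbitrary circuits. The definition covers the following models.

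- An autoregressive model, in any variable order, reports the product of its conditionals.
- A discrete flow with map $F$, claimed inverse $F'$ and product base law $p_0$ reports $p_0(F(\mathbf x))\,\mathbb I\{F'(F(\mathbf x))=\mathbf x\}$.
- A variational autoencoder or diffusion model reports $p(\mathbf z,\mathbf x)/p_{\rm enc}(\mathbf z\mid\mathbf x)$, with $\mathbf z$ drawn from the encoder. Then $\mathbb E\log L_w$ is the evidence lower bound. Importance-weighted averages also qualify.
- A code with $t$-bit codewords reports $2^{-t}\,\mathbb I\{\mathrm{Dec}(\mathrm{Enc}(\mathbf x))=\mathbf x\}$.

Continuous flows are treated in Corollary 2.

**Bilinear Groups.** We assume a deterministic polynomial-time algorithm that, on input $1^m$, outputs an $m$-bit prime $q$, groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of order $q$, generators $g_1,g_2$, and a nondegenerate pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Group operations, membership tests and the pairing take polynomial time. Elements have unique fixed-length encodings, of $(1+o(1))m$ bits in $\mathbb G_1$ and $O(m)$ bits in $\mathbb G_2$. Barreto–Naehrig curves [11] are the usual candidate. We write $[a]_i=g_i^a$, entrywise for vectors and matrices.

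The symbol $\approx$ means that every polynomial-size circuit family has negligible distinguishing advantage. The *symmetric external Diffie–Hellman (SXDH) assumption* says that $[a,b,ab]_i\approx[a,b,c]_i$ for uniform $a,b,c\in\mathbb Z_q$ and $i=1,2$. Put $e=(0,1)^\top$. We use two standard consequences, valid in either group.

- **(D1)** For $u=(1,a)^\top$ with $a,\rho$ uniform, $[u,\rho u]\approx[u,e+\rho u]$. Indeed, both are indistinguishable from $[u]$ together with an independent uniform pair.
- **(D2)** For uniform vectors $\alpha,\beta$ of polynomial length and a uniform matrix $U$, $[\beta,\alpha\beta^\top]\approx[\beta,U]$. This follows by replacing one entry at a time.

A circuit can have worst-case values hardwired. All negligible bounds below are therefore uniform over such values, including $\psi$ and parameters $w$ of a given polynomial length.

**Merlin–Arthur Proofs.** $\mathsf{MA}$ is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. If $\mathsf{coNP}\subseteq\mathsf{MA}$, the polynomial hierarchy collapses [12].

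## 3 Proposed Construction: A Pair for Every Circuit

Fix a constant $k\ge3$. Let $\psi$ be a NAND circuit with wires $1,\dots,m$, where wire $m$ is the output. We use the groups with parameter $m$. A data point consists of a short certificate and a long payload.

**Equations.** The unknowns are vectors $\xi,\zeta\in\mathbb Z_q^{m+1}$, indexed from $0$, and matrices $R,B\in\mathbb Z_q^{m\times m}$. They are subject to

$$\begin{aligned}
&\xi_i\zeta_j=\xi_j\zeta_i,\qquad \xi_i\zeta_i=\xi_i\zeta_0&&\text{for all }i,j,\\
&\xi_l\zeta_0=\xi_0\zeta_0-\xi_i\zeta_j&&\text{for each gate }l=\mathrm{NAND}(i,j),\\
&\xi_m\zeta_0=\xi_0\zeta_0,\\
&RB=(1-\xi_0\zeta_0)I.
\end{aligned}\tag{2}$$

List the entries in column vectors $X=(1,\xi,R)$ and $Y=(1,\zeta,B)$. Each of the $O(m^2)$ scalar equations then reads $X^\top\Gamma Y=0$ for a known matrix $\Gamma$.

**Certificate.** We encode a solution of (2) by Groth–Sahai commitments [13]. Let $u=(1,a)^\top$ and $v=(1,a')^\top$. Let $r,s$ be masks indexed like $X,Y$. Both vanish at the constant coordinate, and $s$ also vanishes at the coordinates of $B$. Set

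$$C=eX^\top+ur^\top,\qquad D=eY^\top+vs^\top.\tag{3}$$

For each $\Gamma$, take a scalar $\tau_\Gamma$ and set

$$\pi_\Gamma=(r^\top\Gamma Y)e+\tau_\Gamma v,\qquad
\theta_\Gamma=(X^\top\Gamma s)e+(r^\top\Gamma s-\tau_\Gamma)u.\tag{4}$$

Since $X^\top\Gamma Y=0$, these vectors satisfy

$$C\,\Gamma D^\top=u\pi_\Gamma^\top+\theta_\Gamma v^\top.\tag{5}$$

The certificate consists of $[u,C,(\theta_\Gamma)]_1$ and $[v,D,(\pi_\Gamma)]_2$. Note that $[B]_2$ is part of $[D]_2$.

**Payload.** Given $T_0\in\mathbb Z_q$ and $\alpha_1,\dots,\alpha_k\in\mathbb Z_q^m$, put $T_i=\alpha_i\otimes T_{i-1}\in\mathbb Z_q^{m^i}$ and $b_i=B\alpha_i$. Then

$$(B\otimes I)\,T_i=b_i\otimes T_{i-1},\qquad i=1,\dots,k.\tag{6}$$

The payload consists of $[T_0,\dots,T_k]_1$ and $[b_1,\dots,b_k]_2$. The block $[T_k]_1$ dominates the length, so a data point has $N=(1+o(1))m^{k+1}$ bits.

**Implicit Model.** A point of the latent set $\Omega$ specifies:

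- a pair $(\xi,\zeta)$ with $\xi=0$ or $\zeta=0$;
- an invertible matrix $B$;
- arbitrary values of $a,a',(\tau_\Gamma),T_0,(\alpha_i)$ and of the free entries of $r,s$.

The generator $G_\psi$ sets $R=B^{-1}$, which solves (2), and outputs the certificate and payload. Let $\mathbb P_\psi$ be its law on a uniform latent point. We have

$$|\Omega|=(2q^{m+1}-1)\cdot\prod_{i=0}^{m-1}(q^m-q^i)\cdot q^{d},$$

where $d=O(m^2)$ counts the scalars in the third item. Thus $\log|\Omega|=O(m^3)$. The set $\Omega$ can be indexed by $\{1,\dots,|\Omega|\}$ in polynomial time, by choosing each column of $B$ outside the span of the previous ones.

**Explicit Model.** Let $S_\psi\subseteq\{0,1\}^N$ consist of the strings that encode group elements in the above format and whose exponents satisfy three conditions.

- The vectors $u,v$ have first entry $1$.
- The constant columns of $C,D$ equal $e$, and the columns of $D$ indexed by $B$ have first entry $0$.
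- Equations (5) and (6) hold.

Every product in (5) and (6) has one factor in each group, so the pairing decides membership in polynomial time. Define

$$p_\psi(\mathbf x)=\mathbb I\{\mathbf x\in S_\psi\}/|\Omega|.$$

**Remark 1.** The model has no secret key. All secrets are drawn afresh for each sample, so a competing model has no trapdoor to store in its weights.

**Remark 2.** Every generated point lies in $S_\psi$, whatever $\psi$ is. Satisfiability determines whether $S_\psi$ also contains points that the generator never produces.

**Comparison with Existing Works.** Table 1 lists the closest separations. In [8], the compressor is fixed before the shared string is drawn. That result does not exclude a small model tailored to the resulting distribution, as a lower bound on expressive power must.

| Result | Sampler | Density or membership test | Setting | Models excluded |
|---|---|---|---|---|
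| Pseudorandom sources [5] | yes | no | standard | compressors |
| Lin et al. [14] | not required | yes | standard | autoregressive models |
| Wee [4] | yes | yes | oracle | compressors |
| Hsiao, Lu and Reyzin [8] | yes | yes | shared random string | compressors |
| This paper | exact | exact density | standard | all normalized architectures |

*Table 1: Comparison of separations. "Standard" means no oracle and no shared string.*

## 4 Theoretical Analysis

We first state the separation and its converse, and then draw consequences. Appendices B and C contain the proofs.

### 4.1 Separation from Normalized Architectures

Put $h=m^k(m-1)-m$, so that $h=(1-o(1))N$.

**Proposition 1.** *If $\psi$ is unsatisfiable, then $G_\psi$ is a bijection from $\Omega$ onto $S_\psi$. Hence $p_\psi$ is exactly the probability mass function of $\mathbb P_\psi$.*

**Proposition 2.** *Assume SXDH. If $\psi$ is satisfiable, then $\mathbb P_\psi\approx\mathbb Q_\psi$ for a distribution with $\mathbb Q_\psi(\mathbf x)\le2^{-h-m}$ for every $\mathbf x$.*

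The two propositions concern disjoint sets of circuits. The main theorem transfers the hardness implied by the second to circuits covered by the first.

**Theorem 1.** *Assume SXDH and $\mathsf{coNP}\not\subseteq\mathsf{MA}$. For every $\varepsilon\in(0,1)$ there is an infinite sequence of dimensions $N$, with sets $S_N\subseteq\{0,1\}^N$ and numbers $h=(1-o(1))N$, such that the uniform distribution $\mathbb P_N$ on $S_N$ has the following properties.*

*(a) A polynomial-size circuit computes a bijection from $\{1,\dots,|S_N|\}$ onto $S_N$.*

*(b) A polynomial-size circuit computes $\mathbb P_N(\mathbf x)$ exactly, and $\log|S_N|\le N^\varepsilon$.*

*(c) For every normalized architecture, every constant $c$, and all large $N$ in the sequence,*

$$\max_{|w|\le N^c}\ \Pr_{\mathbf x\sim\mathbb P_N}\big[L_w(\mathbf x)\ge2^{-h}\big]\le N^{-c}.$$

*In particular, $\mathbb E[-\log L_w(\mathbf x)]\ge(1-o(1))N$ for all such $w$.*

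The pair thus attains $o(1)$ bits per dimension, while every normalized architecture needs $1-o(1)$. One sequence of targets defeats all architectures. The bound concerns the best parameters, so more data or more training time cannot overcome it.

The complexity assumption cannot be weakened.

**Theorem 2.** *Suppose $\mathsf{coNP}\subseteq\mathsf{MA}$. Then there is a normalized architecture with the following property. Let a circuit of size $t\ge N$ compute a probability mass function $p$ on $\{0,1\}^N$ as a ratio of integers of at most $t$ bits. Then some $w$ of length $\mathrm{poly}(t)$ satisfies, for every $\mathbf x$,*

$$\Pr\left[L_w(\mathbf x)=\frac{p(\mathbf x)}{4(N+1)(t+1)}\right]\ge1-2^{-N}.$$

*Consequently, under SXDH, the conclusion of Theorem 1 holds if and only if $\mathsf{coNP}\not\subseteq\mathsf{MA}$.*

### 4.2 Consequences for Compression and Stein Bridging

Corollaries 1–3 use the assumptions of Theorem 1. The first answers the compression question.

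**Corollary 1.** *The source $\mathbb P_N$ has a polynomial-size sampler and membership test. Any polynomial-size encoder and decoder with codewords of length at most $h=(1-o(1))N$ recover a sample with negligible probability. Yet the membership test distinguishes $\mathbb P_N$, with advantage at least $1/2$, from every distribution of min-entropy at least $N^\varepsilon+1$.*

In the language of [7], the Yao entropy is $(1-o(1))N$ and the HILL entropy is at most $N^\varepsilon+1$.

We next pass to the continuous setting of (1). Call a family of probability densities $\mu_w$ on $\mathbb R^N$ *tractable* if $\log\mu_w(\mathbf y)$ can be computed within $\pm1$, in time polynomial in $|w|+N$, from polynomially many leading bits of $\mathbf y\in[0,2]^N$. This is the evaluation guarantee that continuous flows are designed to give.

**Corollary 2.** *There are compactly supported $C^1$ densities $\widetilde p_N$ on $\mathbb R^N$ for which an efficient generator and an efficient energy make all three terms of (1) zero. For every tractable family and every constant $c$, uniformly over $|w|\le N^c$,*

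$$\mathrm{TV}(\widetilde p_N,\mu_w)\ge1-N^{-\omega(1)},\qquad \mathrm{KL}(\widetilde p_N\,\|\,\mu_w)\ge(1-o(1))N.$$

The explicit model can also be taken to be a fully visible Boltzmann machine.

**Corollary 3.** *For every $\varepsilon\in(0,1)$ and infinitely many $n$, there is a quadratic energy on $\{0,1\}^n$ whose Gibbs law is within $2^{-n}$ in total variation of a distribution $\mathbb P'_n$ satisfying (a) and (b) in dimension $n$. Moreover, $\mathbb P'_n$ satisfies the probability bound in (c) with $h=n^{1-\varepsilon}$.*

The circuits in Theorem 1 are chosen non-uniformly, as network weights are. Stronger assumptions give a uniform construction. A propositional proof system is *optimal* if it simulates every other proof system with at most a polynomial increase in proof length.

**Corollary 4.** *Assume the following.*

- *SXDH holds with advantage at most $m^{-\log m}$ against circuits of size $m^{\log m}$.*
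- *Some language in $\mathsf{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$.*
- *No optimal propositional proof system exists.*

*Fix $\varepsilon$ and a normalized architecture, for example that of encoder–decoder pairs. Then a polynomial-time algorithm prints a sequence of pairs satisfying (a) and (b), for which (c) holds for that architecture along an infinite subsequence.*

## 5 Conclusions and Discussions

A generator and an energy can agree exactly on a distribution that no small normalized model captures. Under our assumptions, building normalization into the architecture must lose some efficiently representable distributions. Enforcing agreement through a loss, as Stein bridging does, keeps them available.

**Limitations.** The results are conditional and hold for classical circuits along an infinite sequence of dimensions. The targets are cryptographic. We make no claim about natural data, or about whether gradient descent on (1) finds the pair. For latent-variable models, the lower bound concerns the reported likelihood, and the decoder alone may still sample well. We prove no lower bound in Wasserstein distance.

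**Potential Societal Impacts.** The work is theoretical. Its practical bearing is on evaluation: a protocol that accepts only likelihoods valid by construction can give an exact model no credit.

## A Literature Reviews

### A.1 Explicit and Implicit Models

Kearns et al. [15] distinguish generators from evaluators computationally, and Singh et al. [16] compare them statistically. Lin et al. [14] give efficient unnormalized densities whose autoregressive conditionals are hard to compute. Risteski and Vuong [17] prove hardness of learning to sample from Ising models. Geometric lower bounds such as [18] constrain the Lipschitz constant of a generator. Our targets are easy both to sample and to evaluate, and our lower bound places no Lipschitz restriction on the competitor.

### A.2 Compression

Goldberg and Sipser [2] show that a membership test for a sufficiently sparse set allows logarithmic savings. Trevisan, Vadhan and Zuckerman [3] compress to near the entropy under additional structure, such as self-reducibility. Wee [4] gives an oracle separation, addressing a question of Impagliazzo. Hsiao, Lu and Reyzin [8] attach a zero-knowledge proof to a pseudorandom string, using a shared random string. Theirs is the closest construction to ours.

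### A.3 Sources of the Techniques

Kuykendall and Zhandry [10] and Ilango [9] combine witness indistinguishability with the observation that a successful attack can serve as a proof. Witness-indistinguishable proofs without setup were built from pairings in [19]. Equations (3)–(5) come from [13], and the rerandomization of such proofs is studied in [20]. The payload is a table of the Naor–Reingold function [21], checked level by level in the style of [22].

The new ingredients are the system (2), whose certificates can be counted and sampled exactly, its use to control the rank of the payload test, and the equivalence in Theorems 1 and 2.

## B Proofs of Results in Section 4.1

### B.1 Two Lemmas on Certificates

**Lemma 1.** *Let $C,D$ have the form (3), with $X,Y$ arbitrary. Equation (5) has a solution $(\pi_\Gamma,\theta_\Gamma)$ if and only if $X^\top\Gamma Y=0$. In that case the solutions are exactly the $q$ pairs in (4).*

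*Proof.* Both $(e,u)$ and $(e,v)$ are bases of $\mathbb Z_q^2$. Hence $ee^\top,ev^\top,ue^\top,uv^\top$ form a basis of the $2\times2$ matrices. In this basis,

$$C\Gamma D^\top=(X^\top\Gamma Y)\,ee^\top+(X^\top\Gamma s)\,ev^\top+(r^\top\Gamma Y)\,ue^\top+(r^\top\Gamma s)\,uv^\top.$$

Write $\pi_\Gamma=\pi_1e+\pi_2v$ and $\theta_\Gamma=\theta_1e+\theta_2u$. The right side of (5) is $\theta_1ev^\top+\pi_1ue^\top+(\pi_2+\theta_2)uv^\top$. Comparing coefficients proves both claims. ∎

For a solution $(X,Y)$ of (2), let $\mathrm{Cert}(X,Y)$ be the law of the certificate when $a,a',(\tau_\Gamma)$ and the free entries of $r,s$ are uniform.

**Lemma 2.** *Assume SXDH. Let $(X,Y)$ and $(X',Y')$ solve (2) with the same $B$. If $Y=Y'$ or $X=X'$, then $\mathrm{Cert}(X,Y)\approx\mathrm{Cert}(X',Y')$.*

*Proof.* Suppose $Y=Y'$. We are given a challenge $[u,c]_1$ from (D1), where $c=te+\rho u$ and $t\in\{0,1\}$ is unknown. Sample $a',r,s,(\tau_\Gamma)$, define $D$ by (3), and set

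$$C=eX^\top+c(X'-X)^\top+ur^\top,\qquad
\pi_\Gamma=(r^\top\Gamma Y)e+\tau_\Gamma v,\qquad
\theta_\Gamma=C\Gamma s-\tau_\Gamma u.$$

All the required group elements can be computed from the challenge. The matrix $C$ has the form (3) for the vector $X+t(X'-X)$, with mask $r+\rho(X'-X)$. This mask is uniform on the free coordinates and zero at the constant coordinate.

Since $X^\top\Gamma Y=X'^\top\Gamma Y=0$, we have $C\Gamma Y=(r^\top\Gamma Y)u$. Therefore

$$C\Gamma D^\top=(C\Gamma Y)e^\top+(C\Gamma s)v^\top=u\pi_\Gamma^\top+\theta_\Gamma v^\top.$$

As $\tau_\Gamma$ varies we obtain $q$ distinct solutions of (5), and by Lemma 1 these are all of them. The output thus has law $\mathrm{Cert}(X,Y)$ when $t=0$, and law $\mathrm{Cert}(X',Y)$ when $t=1$. Now (D1) applies.

Suppose instead $X=X'$. Take a challenge $[v,c]_2$ with $c=te+\rho v$. Sample $a,r,s,(\tau_\Gamma)$, define $C$ by (3), and set

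$$D=eY^\top+c(Y'-Y)^\top+vs^\top,\qquad
\theta_\Gamma=(X^\top\Gamma s)e+\tau_\Gamma u,\qquad
\pi_\Gamma=D\Gamma^\top r-\tau_\Gamma v.$$

The vector $Y'-Y$ is supported on the coordinates of $\zeta$, so the mask $s+\rho(Y'-Y)$ has the correct law. The identity $D\Gamma^\top X=(X^\top\Gamma s)v$ gives (5). The rest of the argument is unchanged. ∎

### B.2 Proof of Proposition 1

Every output of $G_\psi$ lies in $S_\psi$. Conversely, take $\mathbf x\in S_\psi$ and consider its exponents. They determine $a$ and $a'$. Expanding the columns of $C$ and $D$ in the bases $(e,u)$ and $(e,v)$ determines $X,r,Y,s$ uniquely. By the format conditions, the constant coordinates of $X,Y$ equal $1$ and the masks have the prescribed zeros. By Lemma 1, $(X,Y)$ solves (2), and each $(\pi_\Gamma,\theta_\Gamma)$ comes from a unique $\tau_\Gamma$.

Suppose $\xi$ and $\zeta$ are both nonzero. The equations $\xi_i\zeta_j=\xi_j\zeta_i$ make $\zeta$ a nonzero multiple of $\xi$. Then $\xi_i(\xi_i-\xi_0)=0$ for all $i$, so $\xi_0\ne0$ and $\omega_i=\xi_i/\xi_0\in\{0,1\}$. The gate equations give $\omega_l=1-\omega_i\omega_j$, and the output equation gives $\omega_m=1$. This contradicts the unsatisfiability of $\psi$.

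Hence $\xi=0$ or $\zeta=0$. The last equation of (2) becomes $RB=I$, so $B$ is invertible and $R=B^{-1}$. The only possible choice of $\alpha_i$ is $B^{-1}b_i$, and (6) then gives $T_i=\alpha_i\otimes T_{i-1}$. Thus $\mathbf x$ has exactly one preimage in $\Omega$. ∎

### B.3 Proof of Proposition 2

Let $\omega=(1,\omega_1,\dots,\omega_m)$ list the wire values of an accepting computation. We change $\mathbb P_\psi$ in three indistinguishable steps.

*Step 1: remove $B^{-1}$ from the certificate.* Fix $\xi,\zeta,B,T_0$ and $(\alpha_i)$, which fixes the payload. Consider the following values of $(\xi,R;\zeta)$:

$$(\xi,B^{-1};\zeta)\ \longrightarrow\ (0,B^{-1};0)\ \longrightarrow\ (0,B^{-1};\omega)\ \longrightarrow\ (\omega,0;\omega).$$

Each solves (2). Each arrow changes only $X$ or only $Y$; for the first arrow, this holds because one of $\xi,\zeta$ is already zero. By Lemma 2 and averaging, we may generate the certificate from $(\omega,0;\omega)$. This triple solves (2) for every matrix $B$.

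*Step 2: lower the rank of $B$.* The sample can now be computed from $[B]_2$ without knowing $B$. Indeed, $C$, $\theta_\Gamma$ and $T_i$ do not involve $B$. The quantities $D$, $\pi_\Gamma$ and $b_i$ are affine in $B$ with known coefficients, and they are published in $\mathbb G_2$.

A uniform matrix is singular with probability at most $2/q$, so we may take $B$ uniform among all matrices. By (D2) in $\mathbb G_2$, we may then take $B=\sigma\rho^\top$ for uniform $\sigma,\rho\in\mathbb Z_q^m$.

*Step 3: randomize the payload.* Put $\gamma_i=\rho^\top\alpha_i$. At a statistical cost of at most $(k+1)/q$, condition on $\rho\ne0$ and on $\gamma_i\ne0$ for all $i$. Fix $\sigma,\rho,(\gamma_i)$ and the certificate. This also fixes $b_i=\gamma_i\sigma$.

Choose an invertible matrix $M$ with first row $\rho^\top$. Then $M\alpha_i=(\gamma_i,\alpha_i')$, where the $\alpha_i'\in\mathbb Z_q^{m-1}$ are independent and uniform. The vectors $\widetilde T_i=M^{\otimes i}T_i$ satisfy

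$$\widetilde T_0=T_0,\qquad \widetilde T_i=\big(\gamma_i\widetilde T_{i-1},\ \alpha_i'\otimes\widetilde T_{i-1}\big),\tag{7}$$

and $[T_i]_1$ can be computed from $[\widetilde T_i]_1$.

Let $H_j$ be the law of the sample when, for each $i\le j$, the second component in (7) is replaced by a fresh uniform vector. Then $H_0$ is the current law. Under $H_j$, the vector $\widetilde T_j$ is uniform. This follows by induction, because $T_0$ is uniform and each $\gamma_i$ is nonzero.

To compare $H_{j-1}$ with $H_j$, take a challenge $[\beta,W]_1$ from (D2). Here $\beta$ has length $m^{j-1}$, and $W$ is either $\alpha_j'\otimes\beta$ or uniform. Set $\widetilde T_{j-1}=\beta$ and $\widetilde T_j=(\gamma_j\beta,W)$. Obtain each lower level $\widetilde T_{i-1}$ by dividing the first block of $\widetilde T_i$ by $\gamma_i$. Obtain the higher levels from (7), sampling $\alpha_i'$ for $i>j$. All these operations can be carried out in $\mathbb G_1$. The result has law $H_{j-1}$ or $H_j$, according to the challenge. Hence $H_0\approx H_k$.

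Let $\mathbb Q_\psi$ be $H_k$, averaged over the values that were fixed. Under $\mathbb Q_\psi$, the vector $T_k$ is uniform on $\mathbb Z_q^{m^k}$. Since $q\ge2^{m-1}$, every string has probability at most $q^{-m^k}\le2^{-h-m}$. ∎

### B.4 Proof of Theorem 1

Choose $k>3/\varepsilon$. Then $\log|\Omega|=O(m^3)\le N^\varepsilon$ for large $m$. By Proposition 1, properties (a) and (b) hold for every large unsatisfiable $\psi$. It remains to choose the circuits.

For a normalized architecture $A$, define

$$\delta_A(\psi,w)=\Pr_{\mathbf x\sim\mathbb P_\psi}\big[L_w(\mathbf x)\ge2^{-h}\big].$$

If $\psi$ is satisfiable, Markov's inequality and normalization give

$$\Pr_{\mathbf x\sim\mathbb Q_\psi}\big[L_w(\mathbf x)\ge2^{-h}\big]\le\sum_{\mathbf x}2^{-h-m}\,2^{h}\,\mathbb E L_w(\mathbf x)\le2^{-m}.$$

For $|w|\le N^c$, a polynomial-size randomized circuit tests this event. By Proposition 2,

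$$\max_{\psi\text{ satisfiable}}\ \max_{|w|\le N^c}\ \delta_A(\psi,w)\quad\text{is negligible in }m.\tag{8}$$

Architectures are algorithms, so they can be listed as $A_1,A_2,\dots$. The list need not be computable.

**Claim.** For each $j$, there are arbitrarily large unsatisfiable circuits $\psi$ with $\delta_{A_i}(\psi,w)\le N^{-j}$ for all $i\le j$ and all $|w|\le N^j$.

Suppose the claim fails for some $j$. We give a Merlin–Arthur protocol for unsatisfiability. Merlin sends an index $i\le j$ and a string $w$ with $|w|\le N^j$. Arthur runs $G_\psi$ and $A_i$ independently $O(N^{2j})$ times. He accepts if the event $L_w(\mathbf x)\ge2^{-h}$ has frequency at least $\frac23N^{-j}$. He can run $G_\psi$ for any $\psi$, and he can sample $\Omega$ from random bits with exponentially small error.

For every large unsatisfiable $\psi$, some message has $\delta_{A_i}>N^{-j}$, because the claim fails. For every large satisfiable $\psi$, all messages have $\delta_{A_i}\le\frac13N^{-j}$, by (8). By Hoeffding's inequality, Arthur errs with probability at most $1/3$. The finitely many small circuits are decided by exhaustive search. Circuit unsatisfiability is $\mathsf{coNP}$-complete, so $\mathsf{coNP}\subseteq\mathsf{MA}$. This contradiction proves the claim.

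For each $j$, choose a circuit $\psi_j$ from the claim, with increasing sizes, and let $S_N=S_{\psi_j}$. The probability bound in (c) holds for $A_i$ once $j\ge\max(i,c)$.

For the last assertion, let $F$ be the event $L_w(\mathbf x)\ge2^{-h}$ and let $\delta=\Pr(F)$. Normalization implies $\mathbb E L_w(\mathbf x)\le1$ for $\mathbf x\sim\mathbb P_N$. By Jensen's inequality, $\mathbb E[\mathbb I_F\log L_w]\le\delta\log(1/\delta)\le1$. Hence $\mathbb E[-\log L_w]\ge(1-\delta)h-1$. ∎

### B.5 Proof of Theorem 2

We use Sipser's hashing argument [23]. For any circuit $p$ with the stated output format, define

$$V_j=\{\mathbf x:2^{-j-1}<p(\mathbf x)\le2^{-j}\},\qquad j=0,\dots,t.$$

These sets cover all points with $p(\mathbf x)\in(0,1]$. Given linear maps $f_{j,1},\dots,f_{j,N+1}:\mathbb F_2^N\to\mathbb F_2^{j+2}$ for each $j$, consider the following statement.

$(*)$ For each $j$ and each $\mathbf x\in V_j$, there is an $i$ such that no other point of $V_j$ has the same image as $\mathbf x$ under $f_{j,i}$.

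This is a $\mathsf{coNP}$ statement, since a counterexample consists of $j$, $\mathbf x$ and $N+1$ colliding points. If it holds, then $|V_j|\le(N+1)2^{j+2}$, and so

$$\sum_j\sum_{\mathbf x\in V_j}p(\mathbf x)\le4(N+1)(t+1).$$

The parameter $w$ consists of $p$, the maps, and a Merlin–Arthur proof of $(*)$. The architecture checks the proof with error at most $2^{-N}$. If the check passes and $p(\mathbf x)\in(0,1]$, it reports $p(\mathbf x)/(4(N+1)(t+1))$. In all other cases, including malformed $w$, it reports $0$.

If $(*)$ holds, normalization follows from the displayed bound. If $(*)$ fails, each of the $2^N$ points has expected report at most $2^{-N}$. The architecture is therefore normalized.

Now let $p$ be a probability mass function, so that $|V_j|<2^{j+1}$. Under a random linear map, a given $\mathbf x\in V_j$ collides with another point of $V_j$ with probability less than $1/2$. A union bound over at most $2^N$ points shows that some choice of $N+1$ maps works for all of $V_j$. Hence $(*)$ holds for suitable maps, and by hypothesis it has a polynomial-length proof.

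Finally, on a family satisfying (b), this architecture reports at least $2^{-N^\varepsilon}/\mathrm{poly}(N)$ with probability close to one. This violates (c). Together with Theorem 1, it proves the equivalence. ∎

## C Proofs of Results in Section 4.2

### C.1 Proof of Corollary 1

Apply Theorem 1(c) to the architecture of encoder–decoder pairs. It is normalized because at most $2^t$ points can be recovered from $t$-bit codewords. A distribution of min-entropy at least $N^\varepsilon+1$ gives $S_N$ mass at most $1/2$, whereas $\mathbb P_N(S_N)=1$. ∎

### C.2 Proof of Corollary 2

Let $U$ have density $\kappa(u)=\prod_i30u_i^2(1-u_i)^2$ on $[0,1]^N$. Each coordinate is the median of five uniform variables. For independent $\mathbf x\sim\mathbb P_N$, the point $\mathbf y=\mathbf x+U$ has density

$$\widetilde p_N(\mathbf y)=\mathbb P_N(\lfloor\mathbf y\rfloor)\,\kappa(\mathbf y-\lfloor\mathbf y\rfloor).$$

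Part (a) gives an exact generator from uniform real noise. Part (b) gives the energy $E=-\ln\widetilde p_N$, which is $+\infty$ where the density vanishes. The density is $C^1$ and compactly supported, so $\int\nabla(\widetilde p_N\mathbf f)=0$ for every $C^1$ critic $\mathbf f$. Both Stein terms in (1) vanish, and so does the Wasserstein term.

Given a tractable family, define an architecture as follows. On input $\mathbf x$, sample polynomially many leading bits of $U$. Report $0$ if some coordinate is within $2^{-N}$ of $0$ or $1$, an event of negligible probability. Otherwise, estimate $\log(\mu_w(\mathbf x+U)/\kappa(U))$ within $\pm2$. Report $2^{-h}$ if the estimate is at least $2-h$, and $0$ if it is not.

The report never exceeds $\mu_w(\mathbf x+U)/\kappa(U)$. Its expectation is thus at most the mass of $\mu_w$ on $\mathbf x+[0,1]^N$, so the architecture is normalized.

Put $K=h-4-N^\varepsilon$ and $F=\{\mu_w\le2^{-K}\widetilde p_N\}$. Theorem 1(c) shows that $\widetilde p_N(F)\ge1-N^{-\omega(1)}$, while $\mu_w(F)\le2^{-K}$. This proves the total variation bound. Data processing for the partition $\{F,F^c\}$ gives $\mathrm{KL}(\widetilde p_N\|\mu_w)\ge K\,\widetilde p_N(F)-1$. ∎

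### C.3 Proof of Corollary 3

Membership in $S_\psi$ takes $O(m^{k+1})$ group and pairing operations. It is therefore decided by a NAND circuit $\Phi$ with $n=O(m^{k+1+c_0})$ wires, where $c_0$ does not depend on $k$. For sufficiently large $k$ and all large $m$, we have $h\ge n^{1-\varepsilon}$.

Let $\mathbb P'_n$ be the law of all wire values of $\Phi$, including its inputs, when $\mathbf x\sim\mathbb P_N$. It inherits (a) and (b).

Any normalized architecture on $n$ bits yields one on $N$ bits: include $\Phi$ in the parameters and evaluate the model on the wire values. Normalization is preserved for every choice of $\Phi$, because the map from inputs to wire values is injective. The probability bound in (c) follows.

For a gate $l=\mathrm{NAND}(i,j)$, the polynomial

$$x_ix_j+(1-x_l)(3-2x_i-2x_j)$$

is zero on consistent bit values and at least one on all others. Let $E$ be $2n$ times the sum of these polynomials and of $1-x_{\rm out}$. Then $E=0$ on the support of $\mathbb P'_n$ and $E\ge2n$ elsewhere. The Gibbs law is uniform on that support and has mass at most $2^ne^{-2n}\le2^{-n}$ outside it. ∎

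### C.4 Proof of Corollary 4

We use two published results.

- Under the circuit lower bound, the acceptance probability of a circuit can be approximated within $1/t$ deterministically, in time polynomial in its size and in $t$ [24].
- If no optimal proof system exists, then for every sound and complete refutation system, some polynomial-time algorithm maps $1^n$ to an unsatisfiable circuit $\psi_n$ whose shortest refutations are not bounded by any polynomial in $n$ [25].

Fix the architecture $A$ and put $t_m=m^{\lceil\log\log m\rceil}$. The reductions in Appendix B have polynomial overhead and lose a polynomial factor in advantage. The strengthened SXDH assumption therefore improves (8): there is an $m_0$ such that $\delta_A(\psi,w)\le1/(4t_m)$ whenever $m\ge m_0$, $\psi$ is satisfiable and $|w|\le t_m$.

Define a refutation of $\psi$ to be one of the following:

- its truth table, if that is identically zero;
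- a pair $(w,1^t)$ with $m\ge m_0$ and $|w|\le t\le t_m$, such that the deterministic estimate of $\delta_A(\psi,w)$, accurate to $1/(4t)$, exceeds $1/(2t)$.

This system is sound, complete and checkable in polynomial time. Let $(\psi_n)$ be a hard sequence for it. The algorithm prints the circuits $G_{\psi_n}$ and $p_{\psi_n}$, substituting a fixed unsatisfiable circuit whenever $\psi_n$ is too small for the entropy bound in (b). Proposition 1 gives (a) and (b).

Pass to a subsequence on which the shortest refutations have superpolynomial length. Along it $m\to\infty$, since otherwise truth tables would be short. Also $N\le\mathrm{poly}(n)$, and $N^c\le t_m$ eventually for each integer $c$. A parameter $w$ with $|w|\le N^c$ and $\delta_A(\psi_n,w)\ge N^{-c}$ would give the polynomial-length refutation $(w,1^{N^c})$. Hence no such $w$ exists for large $n$ in the subsequence, which is (c). ∎
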